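# Adam's Memory Can Select the Sharpest Well: Long-Run Behavior on the Minimizer Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wen and Lyu showed that Adam with $1-\beta_2=c\eta^2$ follows a slow SDE on the manifold of minimizers, and that under label noise it reduces the sharpness $\mathrm{tr}(\mathrm{Diag}(H)^{1/2})$. This regularizer does not involve the memory constant $c$. We ask whether $c$ affects which local minimizer of the sharpness, or *well*, Adam occupies in the long run. We answer this for valleys with label noise and isotropic tangent noise. When $\eta^2\ll1-\beta_2\ll\eta$, the long-run law of Adam converges to the Gibbs law of its sharpness, which favors the flattest well. For finite $c$ we compute the exact exponential weight of each well as the number of sharp directions grows. The weights depend on $c$ and on the curvature of the sharpness at its saddle points. On a circle, among basins separated by high barriers, Adam selects the one whose *sharpest critical point* is flattest. In particular, there are three-well problems on which SGD and short-memory Adam concentrate on the flattest wells, while Adam with $1-\beta_2=c\eta^2$ concentrates on the sharpest, by an arbitrarily large factor.

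## 1 Introduction

An overparameterized model has many minimizers of its training loss, and the optimizer chooses among them. For SGD, gradient noise moves the iterate along the manifold of minimizers over $\Theta(\eta^{-2})$ steps, where $\eta$ is the learning rate. Under label noise this motion lowers the trace of the Hessian $H$ (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022).

Li et al. (2025) extended this picture to Adam. They work in the *2-scheme* $1-\beta_2=c\eta^2$, in which the second-moment estimate changes on the same timescale as the position on the manifold. Their slow SDE therefore has a memory of length $1/c$. Under label noise, its fixed points are critical points of $\mathrm{tr}(\mathrm{Diag}(H)^{1/2})$, whatever the value of $c$. Zhang et al. (2026) recovered the same regularizer for $1-\beta_2\asymp\eta^\alpha$ with $1<\alpha<2$, where the memory disappears from the limit.

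These results suggest that memory has no effect on the implicit bias. However, they are local. A sharpness measure can have several wells, and the iterate moves between them once the noise has a component tangent to the manifold. *Which well does Adam then occupy, and does the answer depend on its memory?*

**Our Contributions.** We study a family of valleys with $N$ copies of each sharp direction.

1. In Section 4.1, we identify the long-run laws of discrete Adam as $\eta\to0$, with the number of steps sent to infinity first. SGD and short-memory Adam have the Gibbs laws of their respective regularizers.
2. In Section 4.2, we prove our main result. In the 2-scheme, a well $A$ has mass $e^{-N(I(A)+o(1))}$, where $I$ is the value of an explicit control problem on the critical points. The manifold may have any dimension.
3. In Section 5, we show that this rule can reverse the preference for flatness. On one fixed landscape, shortening the memory moves Adam from the flattest wells to the sharpest, and then back.

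## 2 Related Work

**Implicit Bias Near the Minimizer Manifold.** The closest works are Li et al. (2025) and Zhang et al. (2026). Both approximate the dynamics over $O(\eta^{-2})$ steps and identify the regularizer under label noise. The latter also finds an extra third-moment drift when $1-\beta_2\asymp\eta$. The effect studied here occurs with symmetric noise, and it separates two regimes that share a regularizer.

**Long-Run Behavior of Optimizers.** Azizian et al. (2024) describe the long-run law of SGD using the theory of Freidlin and Wentzell (2012), and show that state-dependent noise can favor non-global minima of the loss. Zhou et al. (2020) and Xie et al. (2022) compare escape times of Adam and SGD from loss basins in continuous models. Nyström (2026) studies invariant laws of a continuous model of Adam. In our setting all the competing points have the same loss, and both SGD and short-memory Adam have exact Gibbs limits.

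**Diffusions with Memory.** The slow SDE is a fading-memory relative of the self-interacting diffusions of Benaïm et al. (2002). For convex self-interacting diffusions, Aleksian et al. (2024) obtain exit costs by freezing the memory at its equilibrium. That prescription fails here, because the cheapest exit may first change the memory at a saddle. The rate of staying near a saddle goes back to Kifer (1980); see also Di Gesù and Mariani (2017). The mechanism resembles Landauer's (1975) observation that local heating changes the relative stability of wells.

## 3 Preliminaries

**Notations.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For a symmetric matrix $Q$, write $Q=Q^+-Q^-$ for its positive and negative parts, and $|Q|=Q^++Q^-$. The operators $\nabla$ and $\Delta$ act on $x$ unless marked otherwise. A function is *Morse* if its Hessian is nonsingular at every critical point.

**Loss Functions.** Fix a smooth map $h=(h_1,\dots,h_p):\mathbb T^d\to(0,\infty)^p$. The parameter is $\theta=(x,y)\in\mathbb R^d\times\mathbb R^{p\times N}$, and the sample loss is
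$$
\ell(\theta)=\frac12\sum_{j=1}^p\sum_{l=1}^N\Big(\sqrt{h_j(x)}\,y_{jl}-\xi_{jl}\Big)^2+\langle\xi',x\rangle. \tag{1}
$$
The entries of $\xi$ and $\xi'$ are independent uniform signs, drawn afresh at each step. Gradients are periodic in $x$, so we regard $x$ as a point of $\mathbb T^d$.

The expected loss is minimized on $\Gamma=\{y=0\}$. There the Hessian $H$ is diagonal, with each $h_j(x)$ repeated $N$ times. The noise covariance on $\Gamma$ is $H$ plus the projection onto the tangent space: $\xi$ is label noise and $\xi'$ is isotropic tangent noise.

**SGD and Adam.** With stochastic gradient $g_k$, fixed $\beta_1\in[0,1)$, and coordinatewise operations, the iteration is
$$
\begin{aligned}
m_{k+1}&=\beta_1m_k+(1-\beta_1)g_k,\\
v_{k+1}&=\beta_2v_k+(1-\beta_2)g_k^2,\\
\theta_{k+1}&=\theta_k-\eta\,s(v_{k+1})\,m_{k+1}.
\end{aligned}
$$

**Assumption 3.1.** The function $s:[0,\infty)\to(0,\infty)$ is nonincreasing, $\frac12$-Hölder, and smooth on $(0,\infty)$, with $s(1)=1$.

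This assumption is in force throughout. Its last condition only rescales $\eta$. Adam is $s(v)=(1+\epsilon)/(\sqrt v+\epsilon)$ with $\epsilon>0$, and SGD, with or without momentum, is $s\equiv1$.

**Sharpness.** Define
$$
r(u)=\frac12\int_0^us(t)\,dt,\qquad R(x)=\sum_jr(h_j(x)).
$$
For SGD, $NR=\frac12\mathrm{tr}(H)$. For Adam, $NR/(1+\epsilon)$ is the $\epsilon$-dependent regularizer of Li et al. (2025), which tends to $\mathrm{tr}(\mathrm{Diag}(H)^{1/2})$ as $\epsilon\to0$. A *well* is a local minimizer of $R$.

**Long-Run Laws.** Fix $\theta_0$, $v_0\ge0$ and $m_0=0$. A *long-run law* is a weak limit point of $\frac1K\sum_{k<K}\mathrm{Law}(\theta_k,m_k,v_k)$ as $K\to\infty$, with $\eta$ fixed.

## 4 The Long-Run Law of Adam

### 4.1 From Adam to the Slow SDE

Let $\mathcal K$ be the convex hull of $h(\mathbb T^d)$, and define the *frozen potential* $U(x,v)=\frac12\sum_js(v_j)h_j(x)$. The slow SDE of the valley is
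$$
dx=-\frac N2\nabla U(x,v)\,dt+dW_t,\qquad dv=c\,(h(x)-v)\,dt, \tag{2}
$$
on $\mathbb T^d\times\mathcal K$. It has the coupled form found by Li et al. (2025). We derive it directly, since we need it over an infinite horizon.

**Theorem 4.1.** Fix $N$. Let $\eta\to0$ with $1-\beta_2=o(\eta)$ and $(1-\beta_2)/\eta^2\to c\in(0,\infty]$. Long-run laws exist for small $\eta$ and satisfy $\mathbb E\|y\|^2=O(\eta)$. Let $\mu$ be any limit point of their $x$-marginals.

1. If $c<\infty$, then $\mu$ is the $x$-marginal of an invariant law of (2).
2. If $c=\infty$ or $s\equiv1$, then $\mu(dx)\propto e^{-NR(x)}dx$.

See Appendix A for the proof. In the second case, $\mu$ concentrates on the global minimizers of $R$ as $N\to\infty$.

### 4.2 The Selection Rule in the 2-Scheme

Fix $c\in(0,\infty)$.

**Assumption 4.1.** For every $v\in\mathcal K$, the function $U(\cdot,v)$ is Morse, so that its critical points form finitely many smooth *branches* $z(v)$. On each branch, the Jacobian of $v\mapsto h(z(v))$ has operator norm less than $1$ throughout $\mathcal K$.

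For $p=1$, this says only that $h$ is Morse. It also holds when the $h_j$ are multiples of one Morse function, and for all $C^2$-small perturbations of such profiles.

Each branch has a unique point $v_z$ with $h(z(v_z))=v_z$. Put $x_z=z(v_z)$, and let $\mathcal M$ be the set of branches of local minima. The wells of $R$ are exactly the points $x_A$, $A\in\mathcal M$ (Appendix B.1).

Write $Q_z(v)=\nabla^2U(z(v),v)$. Define the Agmon distance by taking an infimum over paths $\sigma$ from $x$ to $x'$:
$$
\rho_v(x,x')=\inf_\sigma\int\|\nabla U(\sigma,v)\|\,\|\dot\sigma\|.
$$

**Definition 4.1 (Itineraries).** An *itinerary* is a finite sequence of moves on pairs $(z,v)$, of two kinds.

- A *hop* replaces $z$ by another branch $z'$ and leaves $v$ unchanged. It costs
$$
D_v(z,z')=\tfrac12\big[\rho_v(z(v),z'(v))+U(z'(v),v)-U(z(v),v)\big].
$$
- A *wait* keeps $z$ and lets $v$ follow $\dot v=b_z(v):=c\,(h(z(v))-v)$ for a finite time. Per unit time it costs
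$$
\kappa_z(v)=\tfrac12\mathrm{tr}\,Q_z(v)^-.
$$

For $A,B\in\mathcal M$, let $\mathcal C(A,B)$ be the infimum of the costs of itineraries that start at $(A,v_A)$ and end on the branch $B$. Give the edge $A\to B$ the weight $\mathcal C(A,B)$. Let $\mathcal T(A)$ be the least weight of a spanning tree of $\mathcal M$ directed towards $A$, and set
$$
I(A)=\mathcal T(A)-\min_B\mathcal T(B).
$$

**Theorem 4.2 (Selection Rule).** Suppose Assumption 4.1 holds. For each $N$, let $\pi_N$ be any invariant law of (2). Let $G_A$ be the closed ball of radius $a$ about $(x_A,v_A)$ in $\mathbb T^d\times\mathcal K$. There is a constant $C$ such that, for all small $a>0$,
$$
\pi_N\Big(\bigcup_{A\in\mathcal M}G_A\Big)\to1,\qquad
\limsup_{N\to\infty}\Big|\frac1N\log\pi_N(G_A)+I(A)\Big|\le Ca\quad(A\in\mathcal M).
$$
In particular, $\pi_N$ concentrates on the wells with $I(A)=0$.

See Appendix B for the proof. It uses $s$ only near $\mathcal K$, so it also covers (2) with $s(v)=v^{-1/2}$.

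**Remark 4.1 (Weak Tangent Noise).** Suppose $\xi'$ is multiplied by $\tau>0$. The computation in Appendix A then multiplies the drift of $x$ by $s(\tau^2)$ and its noise by $\tau s(\tau^2)$. For Adam, these factors tend to $1/\tau$ and $1$ as $\epsilon\to0$, which replaces $N$ by $N/\tau$ in (2). Thus Theorem 4.2 also describes this SDE under vanishing tangent noise in a fixed dimension, even with two parameters.

### 4.3 Interpretation and Proof Insights

**Memory Acts as a Temperature.** Take $p=1$. If $v$ were frozen, $x$ would have the Gibbs law $e^{-Ns(v)h/2}$, so $1/s(v)$ is a temperature. A barrier crossing is too short for $v$ to respond. It takes place at the temperature of the place where Adam last spent time, and sharper places are hotter.

**Saddles Enter the Exponent.** Staying near an unstable critical point for time $t$ has probability about $e^{-N\kappa t}$. A stay of length $1/c$ changes the temperature by a constant amount, at a cost of the same order as a barrier crossing. The cheapest exit from a basin may therefore climb an interior saddle, wait there, and then cross the outer barrier while hot.

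**Technical Difficulties.** The classical small-noise estimates concern time intervals of length $O(1/N)$ in (2), and they assign no cost to resting at a saddle. We need intervals of length $\Theta(1)$, with no noise in $v$. For the upper bound, we extend the value function of the control problem from the branches to the whole state space, with a prescribed Hessian on each branch. For the lower bound, we implement an itinerary by a change of drift that reverses the unstable directions during each wait.

## 5 Adam Can Select the Sharpest Well

In this section $d=p=1$, and the branches are the critical points of $h$ on the circle. A hop costs $s(v)/2$ times the least total ascent of $h$ along a connecting path. Waiting at a minimum is free, and waiting at a maximum $z$ costs $s(v)|h''(z)|/4$ per unit time. Proofs are in Appendix C.

### 5.1 A Minimax Principle for High Barriers

Fix disjoint closed arcs $J_1,\dots,J_n$, $n\ge2$, which we call *basins*. Fix a positive Morse function $h$ on their union, with $h'<0$ at left endpoints and $h'>0$ at right endpoints. Extend $h$ across each gap with a single critical point, a nondegenerate maximum of height $\Lambda$. Let $\bar h_i$ be the *largest* critical value of $h$ in $J_i$.

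**Theorem 5.1.** For every $c\in(0,\infty)$ and every well $A\in J_i$,
$$
\lim_{\Lambda\to\infty}\frac{I(A)}{\Lambda}=\frac12\Big(\max_js(\bar h_j)-s(\bar h_i)\Big).
$$

For Adam, $s$ is strictly decreasing. So for large $\Lambda$ it selects a basin with the smallest $\bar h_i$, however flat the best wells of the other basins are.

### 5.2 Example: Three Wells

**Theorem 5.2.** Fix Adam's $\epsilon>0$ and $\beta_1\in[0,1)$, and let $M>1$ and $c_0>0$. There are a threshold $c_*\in(0,c_0)$ and a valley with exactly three wells $A_1,A_2,B$, satisfying
$$
R(B)\ge M\,R(A_1)=M\,R(A_2),
$$
on which the long-run laws of $x$ concentrate as follows when $\eta\to0$ and then $N\to\infty$.

| Optimizer | Selected wells |
|---|---|
| SGD | the flattest, $\{A_1,A_2\}$ |
| Adam, $\eta^2\ll1-\beta_2\ll\eta$ | the flattest, $\{A_1,A_2\}$ |
| Adam, $1-\beta_2=c\eta^2$, any fixed $c>c_*$ | **the sharpest, $B$** |
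| Adam, $1-\beta_2=c\eta^2$, any fixed $c<c_*$ | the flattest, $\{A_1,A_2\}$ |

To see the mechanism in numbers, take $s(v)=v^{-1/2}$. Put two wells of height $1$ on either side of a maximum of height $16$. Separate them from a well of height $4$ by barriers of height $100$. Leaving the sharp well costs $24$, and leaving the flat basin directly costs $49.5$. But the route that first waits on the interior maximum costs less than $20$ when $c$ is large. The flat basin is then the easier one to leave.

Three wells are necessary on the circle. With two wells and lower barrier $P$, we have $2\mathcal C(A,B)=s(h(A))(h(P)-h(A))$. This decreases strictly in $h(A)$, so the flatter well is selected.

**Takeaway.** Adam's regularizer identifies the candidate solutions, but in the 2-scheme it does not rank them. Two choices of $\beta_2$ with the same regularizer can select opposite ends of the ranking by sharpness.

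## 6 Conclusions

The memory constant of Adam's slow SDE changes its long-run implicit bias. We determined the resulting selection rule for valleys with label noise and isotropic tangent noise, and showed that it can favor the sharpest well.

The results have three limitations. First, the manifold is flat and aligned with the coordinates, and Assumption 4.1 excludes bifurcations of the frozen potential. Second, the limits are taken in a fixed order: number of steps, then $\eta$, then $N$. We do not treat $c$ growing with $N$. Third, transitions between wells are exponentially rare in $N$, so the rule describes equilibrium and not the outcome of a short run.

## A Proof of Theorem 4.1

Constants here may depend on $N$ and the initial state, but not on $\eta$. Put $\omega=1-\beta_2$, let $h_-\le h_j\le h_+$ be positive bounds, and let $y_j$ be the $j$-th row of $y$. For bounded $y$, (1) gives
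$$
g_{jl}=h_jy_{jl}-\sqrt{h_j}\,\xi_{jl},\qquad g_x=\xi'+O(\|y\|),\qquad \mathbb E[g_x\mid\theta]=\tfrac12\sum_j\|y_j\|^2\nabla h_j.
$$

**Step 1: Boundedness.** Take $Y\ge\max\{4\|y_0\|_\infty,\,8\sqrt{h_+}/h_-\}$. As long as $|y_{jl}|\le Y$, the gradient and momentum of this coordinate are at most $2h_+Y$ in absolute value. Choose $L$ with $(1-\beta_1^L)h_-/8>2\beta_1^Lh_+$. For small $\eta$, any $L$ steps move the coordinate by at most $Y/4$.

If $y_{jl}>Y/2$, then at least $L$ steps have passed and the last $L$ values exceed $Y/4$. Their gradients are at least $h_-Y/8$, so the new momentum is positive and the coordinate decreases. The negative side is symmetric. By induction, $\|y\|_\infty\le Y$ forever.

The chain thus stays in a compact set independent of $\eta$. It is Feller, so long-run laws exist and are stationary. We work with a two-sided stationary version, and a subscript $+$ on a state variable denotes the next step.

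**Step 2: Moments.** Let $S=\mathrm{Diag}(s(v))$, $\bar\beta=\beta_1/(1-\beta_1)$ and $\hat\theta=(\hat x,\hat y)=\theta-\eta\bar\beta Sm$. Then $\hat\theta-\theta=O(\eta)$ and
$$
\hat\theta_+-\hat\theta=-\eta Sg+\eta e,\qquad e=(S-S_+)(\bar\beta m+g).
$$
The Hölder condition gives $\|e\|\le C\sqrt\omega\le C\sqrt\eta$. Stationarity of $\hat y_{jl}^4$ and Taylor's formula give, for some $c_1>0$,
$$
c_1\eta\,\mathbb E\hat y_{jl}^4\le C\big(\eta^{3/2}\mathbb E|\hat y_{jl}|^3+\eta^2\mathbb E\hat y_{jl}^2+\eta^4\big).
$$
By Young's inequality, $\mathbb E\|y\|^4=O(\eta^2)$.

Define $\bar v_k=\omega\sum_{i\ge0}\beta_2^ih(x_{k-1-i})\in\mathcal K$. We have $g_{jl}^2=h_j+O(\|y\|)$ and $g_{x,i}^2=1+O(\|y\|)$. So $v_{jl}-\bar v_j$ and $v_{x,i}-1$ are $O(\sqrt\eta)$ in $L^4$. Outside an event of probability $O(\eta^2)$, all entries of $v$ are bounded away from zero, where $s$ is Lipschitz. Hence
$$
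\mathbb E\|e\|^2\le C(\omega^2+\omega\eta^2)=o(\eta^2).
$$

**Step 3: The Normal Variance.** Let $q(x,v)$ be smooth, and apply stationarity to $q(\hat x,\bar v)\|\hat y_j\|^2$. The conditional mean increment of $q$ is $o(\eta)$ in $L^2$, while $\|\hat y_j\|^2=O(\eta)$ in $L^2$. The product of the two increments is $O(\eta^{5/2})$ in $L^1$. Only the increment of $\|\hat y_j\|^2$ contributes at order $\eta^2$, and we obtain
$$
0=\mathbb E\Big[q\,h_j\,s(\bar v_j)\big(-2\eta\|y_j\|^2+N\eta^2s(\bar v_j)\big)\Big]+o(\eta^2),
$$
with functions evaluated at $(x,\bar v)$. Since $q$ is arbitrary,
$$
\mathbb E\big[q\|y_j\|^2\big]=\tfrac12N\eta\,\mathbb E\big[q\,s(\bar v_j)\big]+o(\eta). \tag{3}
$$

**Step 4: The Generator.** For smooth $f$, apply stationarity to $f(\hat x,\bar v)$, expand to second order, and use (3). Since $\eta\omega+\omega^2=o(\eta^2)$,
$$
\mathbb E\Big[\tfrac12\Delta f-\tfrac N2\nabla U\cdot\nabla f+\frac{\omega}{\eta^2}(h-\bar v)\cdot\nabla_vf\Big]=o(1). \tag{4}
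$$

If $c<\infty$, every limit law of $(x,\bar v)$ integrates $\mathcal A_Nf$ to zero, where $\mathcal A_N$ is the generator of (2). For an SDE with smooth coefficients on a compact invariant state space, a law with this property for all smooth $f$ is invariant (Echeverría's theorem; Ethier and Kurtz, 1986, Theorem 4.9.17).

If $c=\infty$, taking $f=\|h(x)-v\|^2$ in (4) gives $\bar v-h(x)\to0$ in $L^2$. Note that $\nabla U(x,v)=\nabla R(x)$ when $v=h(x)$, and for all $v$ when $s\equiv1$. In both cases, taking $f=f(x)$ shows that $\mu$ is invariant for $dx=-\frac N2\nabla R\,dt+dW_t$. The unique invariant law of this elliptic diffusion on the torus is proportional to $e^{-NR}$. ∎

## B Proof of Theorem 4.2

Write $X_t=(x_t,v_t)$ and $G=\bigcup_AG_A$. Unless marked otherwise, constants are independent of $a$ and $N$.

### B.1 Properties of the Branches

Assumption 4.1 persists on a compact convex neighborhood $\mathcal K'\subset(0,\infty)^p$ of $\mathcal K$.

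**Contraction.** The flow of each $b_z$ preserves $\mathcal K$ and $\mathcal K'$. For some $\gamma>0$,
$$
\langle b_z(v)-b_z(v'),v-v'\rangle\le-\gamma\|v-v'\|^2. \tag{5}
$$
This gives the unique zero $v_z$, and the points $x_z$ are exactly the critical points of $R$.

Implicit differentiation gives $\nabla^2R(x_z)=Q_z(\mathrm{Id}-\partial z\,\partial h)$. The matrix $\partial z\,\partial h$ has spectral radius less than $1$, as $\partial h\,\partial z$ does. So the segment from $Q_z$ to $\nabla^2R(x_z)$ consists of nonsingular symmetric matrices, and its endpoints have the same index. Thus the wells correspond to $\mathcal M$.

**A Lyapunov Function.** Define
$$
F_z(v)=U(z(v),v)+\sum_j\big(r(v_j)-v_jr'(v_j)\big).
$$
Since $\nabla U$ vanishes on branches,
$$
b_z\cdot\nabla_vF_z=c\sum_jr''(v_j)\big(h_j(z(v))-v_j\big)^2\le0. \tag{6}
$$
Distinct branches are at Agmon distance at least $2\rho_0$ for some $\rho_0>0$, so
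$$
\tfrac12(F_{z'}-F_z)(v)\le D_v(z,z')-\rho_0\qquad(z\ne z'). \tag{7}
$$

**Transport.** Fix $v$ and cutoffs $\chi_z$ with disjoint supports, equal to $1$ near $z(v)$. For $v'$ near $v$, set
$$
\Theta(x)=x+\sum_z\chi_z(x)\,(z(v)-z(v')).
$$
This diffeomorphism is $O(\|v-v'\|)$-close to the identity in $C^1$ and maps $z(v')$ to $z(v)$. Moreover,
$$
\|\nabla U(\Theta(x),v)-\nabla U(x,v')\|\le C\|v-v'\|\,\|\nabla U(x,v')\|. \tag{8}
$$
Indeed, the difference on the left vanishes at each $z(v')$ and has $C^1$ norm $O(\|v-v'\|)$. The gradient on the right is at least a constant times the distance to the critical set. By (8), $\Theta$ changes Agmon lengths by a factor $1+O(\|v-v'\|)$. Hence $D_v(z,z')$ is Lipschitz in $v$.

### B.2 Test Functions

The next lemma constructs a strict subsolution in the spirit of Fathi and Siconolfi (2004), with control of its Hessian on the branches.

**Lemma B.1.** Let $\psi_z$ be smooth near $\mathcal K$, with $\psi_{z'}-\psi_z<D_v(z,z')$ on $\mathcal K$ for $z\ne z'$. Let $q$ be continuous on $\mathbb T^d\times\mathcal K$, with
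$$
q(z(v),v)\ge b_z\cdot\nabla_v\psi_z-\kappa_z.
$$
For every $\delta>0$ there is a smooth $\phi$ such that $\phi(z(v),v)=\psi_z(v)$, $\|\nabla\phi\|\le\|\nabla U\|$, and, for all large $N$,
$$
\mathcal A_Ne^{N\phi}\le N(q+\delta)e^{N\phi}.
$$

*Proof.* Put $\alpha_z(v)=2\psi_z(v)-U(z(v),v)$. The hypothesis says that $|\alpha_z-\alpha_{z'}|<\rho_v(z(v),z'(v))$. We construct a smooth $f(x,v)$ and a constant $\lambda<1$ such that
$$
f(z(v),v)=\alpha_z(v),\qquad\|\nabla f\|\le\lambda\|\nabla U\|,\qquad\Delta f(z(v),v)<-\mathrm{tr}|Q_z(v)|+\delta. \tag{9}
$$

First fix $v$ and drop it from the notation. Choose $\lambda_0<\lambda_1<1$ with $|\alpha_z-\alpha_{z'}|<\lambda_0\rho(z,z')$ and $(1-\lambda_0)\mathrm{tr}|Q_z|<\delta$. Near $z$, define
$$
f_0(x)=\alpha_z-\tfrac{\lambda_0}2\big\langle x-z,|Q_z|(x-z)\big\rangle.
$$
Then $\|\nabla f_0\|=\lambda_0\|Q_z(x-z)\|\le\lambda_1\|\nabla U\|$ on a fixed ball about $z$.

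Let $E$ be a union of much smaller closed balls about the critical points. On $E$, the function $f_0$ is $\lambda_1$-Lipschitz for $\rho$:

- For points in different small balls, this follows from the strict inequalities and continuity.
- For points in the same small ball, integrate the gradient bound along any path inside the fixed ball. A path that leaves the fixed ball has Agmon length bounded below, while the oscillation of $f_0$ on the small ball tends to zero with its radius.

Extend $f_0$ by $f_1(x)=\min_{x'\in E}\{f_0(x')+\lambda_1\rho(x',x)\}$. Then $f_1=f_0$ on $E$, and $\|\nabla f_1\|\le\lambda_1\|\nabla U\|$ almost everywhere.

Take a cutoff $\chi$ supported in the interior of $E$ and equal to $1$ near the critical points. Set $f=\chi f_1+(1-\chi)f_1^\iota$, where $f_1^\iota$ is a mollification at scale $\iota$. The gradient bound acquires an error $O(\iota)$, supported where $\|\nabla U\|$ is bounded below. So (9) holds at $v$ for small $\iota$.

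By (8), the function $f(\Theta(x))+\sum_z\chi_z(x)(\alpha_z(v')-\alpha_z(v))$ satisfies (9) for all $v'$ near $v$, with a larger $\lambda<1$. The conditions (9) are convex in $f(\cdot,v)$, so a finite partition of unity in $v$ gives a global $f$.

Set $\phi=(U+f)/2$. Then
$$
e^{-N\phi}\mathcal A_Ne^{N\phi}=\frac{N^2}8\big(\|\nabla f\|^2-\|\nabla U\|^2\big)+N\Big[\tfrac12\Delta\phi+c(h-v)\cdot\nabla_v\phi\Big].
$$
On a branch we have $\nabla\phi=0$, so $\nabla_v\phi=\nabla_v\psi_z$. There we also have $\frac12\Delta\phi<-\kappa_z+\delta/4$. The bracket is therefore less than $q+\delta$ on a neighborhood of the branches. The first term is nonpositive everywhere, and outside this neighborhood it is at most a negative constant times $N^2$. ∎

### B.3 Transition Estimates

**Lemma B.2 (Return).** We have $\pi_N(G)\to1$. There are constants $a_1,C_1>0$, depending on $a$, such that for large $N$, every starting point and every $T$,
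$$
\mathbb P(X\text{ avoids }G\text{ on }[0,T])\le e^{-N(a_1T-C_1)}.
$$

*Proof.* Take $\psi_z=\frac12F_z+\iota\|v-v_z\|^2$ with $\iota>0$ small. By (7), the strict inequalities in Lemma B.1 hold. By (5) and (6),
$$
b_z\cdot\nabla_v\psi_z-\kappa_z\le-2\iota\gamma\|v-v_z\|^2-\kappa_z,
$$
and $\kappa_z$ is bounded away from zero for $z\notin\mathcal M$. So for small $a_1$ we may take $q=-2a_1\min\{1,\mathrm{dist}^2/a^2\}$, where $\mathrm{dist}$ is the distance to the set of centers $(x_A,v_A)$.

With $\delta=a_1$, the process $e^{N\phi(X_t)+Na_1t}$ is a supermartingale until $X$ enters $G$. This gives the tail bound. For any $\delta>0$, invariance gives
$$
0=N\int\mathcal A_N\phi\,d\pi_N\le\int e^{-N\phi}\mathcal A_Ne^{N\phi}\,d\pi_N\le N\big(\delta-2a_1\pi_N(G^c)\big)
$$
for large $N$. Hence $\pi_N(G^c)\to0$. ∎

**Lemma B.3 (Upper Bound).** For $A\ne B$ and fixed $T$, uniformly over starting points in $G_A$,
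$$
\mathbb P(X\text{ hits }G_B\text{ by time }T)\le e^{-N(\mathcal C(A,B)-Ca-o(1))}.
$$

*Proof.* For $v\in\mathcal K'$, let $w_z(v)$ be the infimal cost of reaching the branch $B$ from $(z,v)$. It is bounded, since one hop suffices.

By (6) and (7), an itinerary with $n$ hops costs at least $n\rho_0-C$. So nearly optimal itineraries have a bounded number of hops. Run such an itinerary from $v'$ in place of $v$. By (5), after total waiting time $t$ the two states differ by at most $e^{-\gamma t}\|v-v'\|$. The costs therefore differ by at most $C\|v-v'\|$, and $w_z$ is Lipschitz.

Prefixing an itinerary with a hop, or with a short wait, gives
$$
w_z-w_{z'}\le D_v(z,z'),\qquad -b_z\cdot\nabla_vw_z\le\kappa_z\quad\text{a.e.}
$$
The mollifications $w_z^\iota$ satisfy both inequalities on $\mathcal K$ with errors $O(\iota)$. For $\iota\ll\delta$, set
$$
\psi_z=-(1-\delta)w_z^\iota+\tfrac\delta2F_z.
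$$
By (6) and (7), Lemma B.1 applies with $q\equiv\delta$. So $e^{N\phi(X_t)-2N\delta t}$ is a supermartingale for large $N$.

Since $\|\nabla\phi\|\le\|\nabla U\|$ and $w_B=0$, we have $\phi\le-\mathcal C(A,B)+C(a+\delta)$ on $G_A$ and $\phi\ge-C(a+\delta)$ on $G_B$. Apply optional stopping, and let $N\to\infty$ and then $\delta\to0$. ∎

**Lemma B.4 (Lower Bound).** There is $T_0=T_0(a)$ with the following property. For $A,B\in\mathcal M$ and fixed $T\ge T_0$, uniformly over starting points in $G_A$ and $t\in[T_0,T]$,
$$
\mathbb P(X_t\in G_B)\ge e^{-N(\mathcal C(A,B)+Ca+o(1))}.
$$

*Proof.* By compactness, it suffices to treat starting points and times that converge as $N\to\infty$. Let $(x_0,v_0)$ be the limiting start. By the Lipschitz bound above, some itinerary from $(A,v_0)$ to $B$ costs at most $\mathcal C(A,B)+Ca$. Its duration can be chosen independently of $v_0$.

Append a free wait on $B$ to fill the time $t$. By (5), for $T_0$ large it ends within $a/2$ of $(x_B,v_B)$. We lift $x$ to $\mathbb R^d$ and define a law $\tilde{\mathbb P}$ by changing its drift. If $u_t$ is the change, Girsanov's theorem gives
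$$
\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=\tfrac12\tilde{\mathbb E}\int\|u_t\|^2dt.
$$
We show, move by move, that the state converges in $L^4$ to that of the itinerary.

*Hops.* Let $\bar v$ be the itinerary's memory at the hop. Take a nearly shortest path $\sigma$ for $\rho_{\bar v}$, run at speed $\frac12\|\nabla U\|+\iota$. Expanding the square shows that its action
$$
\tfrac12\int\big\|\dot\sigma+\tfrac12\nabla U(\sigma,\bar v)\big\|^2
$$
can be made arbitrarily close to the hop cost.

Give $x$ the drift $N\dot\sigma(Nt)$. This takes time $O(1/N)$, so $x_t-\sigma(Nt)\to0$ and $v_t\to\bar v$ uniformly in $L^4$. The entropy is $N$ times the action, plus $o(N)$. The initial displacement from $x_0$ to $A(v_0)$ is treated in the same way, along a segment with action $O(a)$.

*Waits.* Put $\zeta=x-z(v)$ and $Q=Q_z(v)$, and give $x$ the drift $-\frac N2|Q|\zeta$. Since $\frac{d}{dt}z(v_t)$ is bounded, Itô's formula gives, for some $c_2>0$,
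$$
\tilde{\mathbb E}\|\zeta_t\|^4\le e^{-c_2Nt}\,\tilde{\mathbb E}\|\zeta_0\|^4+CN^{-2}.
$$
Here $\zeta_0\to0$ in $L^4$. As $\dot v=b_z(v)+O(\|\zeta\|)$, the state follows the itinerary in the limit. The same bound gives $N^2\int\tilde{\mathbb E}(\|\zeta\|^3+\|\zeta\|^4)\,dt=o(N)$.

The change of drift is $u=-NQ^-\zeta+O(N\|\zeta\|^2)$. The matrix $Q^-$ is smooth in $v$ because $Q$ is nonsingular. Itô's formula for $\langle\zeta,Q^-\zeta\rangle$ gives
$$
N\,\tilde{\mathbb E}\int\|Q^-\zeta\|^2dt=\tilde{\mathbb E}\int\mathrm{tr}\,Q^-\,dt+o(1).
$$
So the entropy of the wait is $N\int\kappa_z\,dt+o(N)$.

Adjust the last wait by $o(1)$ so that the total time is $t$. Then $\tilde{\mathbb P}(X_t\in G_B)\to1$, and the entropy is at most $N(\mathcal C(A,B)+Ca+o(1))$. The lemma follows from the inequality $\tilde{\mathbb P}(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\log2$, valid for every event $E$. ∎

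### B.4 Completion of the Proof

Start $X$ from $\pi_N$. Let $\tau_t$ be its first visit to $G$ at or after time $t$, and let $Y_t\in\mathcal M$ label the ball visited. By stationarity, $p_A=\mathbb P(Y_t=A)$ does not depend on $t$. Write $\approx$ for equality up to a factor $e^{\pm N(Ca+o(1))}$.

Lemmas B.2 and B.4 give $p_A\ge\pi_N(G_A)\ge e^{-C_2N}$ for large $N$, with a constant $C_2\ge\max\mathcal C$. Choose $T_1$ so that the tail bound in Lemma B.2 at $T_1$ is at most $e^{-(C_2+1)N}$. Put $T=T_0+T_1$.

Then $\mathbb P(Y_0=A,\ \tau_0\le T_1)\ge p_A/2$. The strong Markov property and Lemma B.4 give
$$
\mathbb P(Y_0=A,\ X_T\in G_B)\ge p_A\,e^{-N(\mathcal C(A,B)+Ca+o(1))}. \tag{10}
$$
Taking $B=A$ shows that $\pi_N(G_A)\approx p_A$.

For $B\ne A$, the event $\{Y_0=A,\ Y_T=B\}$ requires $\tau_0<T$. It also requires that $X$ either hits $G_B$ within time $T+T_1$ after $\tau_0$, or avoids $G$ on $[T,T+T_1]$. Apply Lemma B.3 at time $\tau_0$ in the first case, and Lemma B.2 at time $T$ in the second. Together with (10), this gives
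$$
P_{AB}:=\mathbb P(Y_T=B\mid Y_0=A)\approx e^{-N\mathcal C(A,B)}.
$$

The vector $(p_A)$ is invariant for the irreducible stochastic matrix $P$. The Markov chain tree theorem (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.1) states that $p_A$ is proportional to the sum, over spanning trees directed towards $A$, of the product of the entries of $P$ on the edges. Hence $p_A\approx e^{-NI(A)}$. ∎

## C Proofs for Section 5

On the circle, every hop splits at no extra cost into moves between adjacent critical points. We use such moves for the lower bounds.

### C.1 Proof of Theorem 5.1

Costs between wells of one basin are $O(1)$ as $\Lambda\to\infty$. An itinerary that starts at a well of $J_j$ has $v\le\bar h_j$ until it first reaches height $\Lambda$. So leaving $J_j$ costs at least $\frac12s(\bar h_j)(\Lambda-\bar h_j)$.

Conversely, fix $\delta>0$. Hop to the highest critical point of $J_j$, wait until $s(v)\le s(\bar h_j)+\delta$, and hop to a well in either adjacent basin. This costs at most $\frac12(s(\bar h_j)+\delta)\Lambda+O_\delta(1)$.

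A tree directed towards $A\in J_i$ has at least one edge leaving each other basin. Some such tree has exactly one for each, going to an adjacent basin, and has all its other edges inside basins. Therefore
$$
\mathcal T(A)/\Lambda\to\tfrac12\sum_{j\ne i}s(\bar h_j).
$$
Subtracting the minimum over wells proves the theorem. ∎

### C.2 Proof of Theorem 5.2

For Adam, $r$ is unbounded. Choose $b>1$ with $r(b)\ge Mr(1)$, and fix $\bar h>b$. Let $h$ be Morse with six critical points, in cyclic order $A_1,P,A_2,P',B,P''$, and with values
$$
1,\ \bar h,\ 1,\ \Lambda,\ b,\ \Lambda.
$$
Keep $h''(P)$ fixed as $\Lambda>\bar h$ varies. The first climb from a well takes place at that well's own memory, so
$$
2\mathcal C(A_1,A_2)=2\mathcal C(A_2,A_1)=\bar h-1,\qquad 2\mathcal C(B,A_i)=s(b)(\Lambda-b).
$$

We claim that
$$
2\mathcal C(A_i,B)=\min\Big\{\Lambda-1,\ \inf_{1\le u<\bar h}\Big[\bar h-1+\frac{|h''(P)|}{2c}\int_1^u\frac{s(t)\,dt}{\bar h-t}+s(u)(\Lambda-1)\Big]\Big\}. \tag{11}
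$$
The first term is the direct exit. The second is attained by climbing to $P$, waiting until $v=u$, and then exiting.

For the lower bound, let $u$ be the memory at the first climb to height $\Lambda$. That climb costs $s(u)(\Lambda-1)/2$. If $u>1$, the itinerary has already climbed to $P$ with $v=1$. It has also raised $v$ through all of $[1,u]$ by waiting at $P$, the only place where $v$ can increase before that climb. This proves (11).

Since $\mathcal C(A_1,A_2)\le\mathcal C(A_i,B)$, inspecting the trees on three vertices gives
$$
\mathcal T(B)-\mathcal T(A_i)=\mathcal C(A_i,B)-\mathcal C(B,A_i).
$$
By (11), this difference is a continuous, concave, nondecreasing function of $1/c\in(0,\infty)$.

Fix $u\in(b,\bar h)$. At $c=c_0$, twice the difference is at most $(s(u)-s(b))\Lambda+O(1)$. Fix $\Lambda$ large enough that this is negative.

For small $c$, the bracket in (11) is at least $\Lambda-1$ for every $u$. Near $u=1$ this holds because $\bar h>1$, and elsewhere the integral term dominates. The difference is then positive, since $\Lambda-1>s(b)(\Lambda-b)$.

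Concavity and monotonicity give a unique zero $c_*\in(0,c_0)$. Thus $I(B)=0<I(A_i)$ for $c>c_*$, and $I(A_i)=0<I(B)$ for $c<c_*$. Theorems 4.1 and 4.2 give the last two rows of the table. The Gibbs law in Theorem 4.1 gives the first two. ∎
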